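# A Short Proof of Decentralised Stability Conditions for AC Grids, with an Endpoint Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallinan and Lestas certify the small-signal stability of an AC grid through quadratic constraints on buses and on extended subsystems, where the type of constraint may change with frequency. They assume a stable, proper, rational return ratio and at most one closed-loop pole at the origin. We show that their combined criteria, as printed, are false without a further hypothesis at the ends of the frequency axis, and we give a short proof of the corrected criteria. The added hypothesis holds whenever the assertions made in the original proof about the two arcs of the Nyquist contour hold. In particular, it suffices that the loop is well-posed and that the return ratio has no real eigenvalue below $-1$ at zero or infinite frequency. The multipliers keep their full generality. The proof sums the local constraints along an eigenvector, and then examines the infimum of the real eigenvalues attained in the right half-plane. It needs no Nyquist theorem, deformation of characteristic loci, or reformulated interconnection.

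## I. Introduction

A grid with many independently designed converters is difficult to analyse as a single model. This has prompted interest in stability certificates that can be checked one device at a time. Quadratic constraints [1], [2] are a convenient language for such certificates, and have been used for both DC [3] and AC networks [4], [5].

The main result of Hallinan and Lestas [4, Proposition 19] combines three tests: one on individual buses, one on each bus together with its incident branches, and one on the spectrum of the whole return ratio. Any one of them may be used at each positive frequency. A companion result [4, Proposition 20] treats the admittance representation.

Their proof follows the approach of [3] and is the only proof of these criteria known to us. It rewrites the grid as a larger feedback loop using selection matrices, and shows that the non-zero eigenvalues are preserved. It then builds a multiplier for the new loop and extends a constraint along a homotopy by convexity. Finally, it deforms the characteristic loci over an indented contour and applies the generalised Nyquist theorem [6]. Related frequency-wise results appear in [5], [7], [8], but these impose their tests at zero frequency too, which excludes a closed-loop pole at the origin.

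However, the step in [4] from positive frequencies to the two arcs of the contour is not valid in general, and the printed statements admit counterexamples. A correct proof therefore needs an additional hypothesis. The contributions of this paper are the following.

- We obtain the extended-subsystem test from a single sum over the buses. The larger loop, the spectral equivalence and the convexity step are not needed.
- We replace the Nyquist analysis by a short infimum argument. Its only analytic tools are compactness and Rouché's theorem on one small disc.
- We prove both combined criteria under the assumptions of [4] and an endpoint hypothesis (Assumption 2). This covers every case in which the argument of [4] is valid. One-bus examples show that the hypothesis cannot be omitted.

Several ingredients are borrowed. The tests are those of [4], and the bus-level argument is the usual graph-separation argument [2], [4]. The sum over buses is a weighted form of the calculation behind Tellegen's theorem [9]. Excluding real eigenvalues at or below $-1$ is a standard device; see, for example, [8]. The infimum argument is a variant of zero exclusion [10], in the spirit of maximum principles for transfer matrices [11]. Separate conditions at zero and infinite frequency are familiar from negative-imaginary systems [12]–[14], and our first counterexample is a failure of a DC gain condition of that kind.

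Section II gives the spectral lemma and Section III describes the grid. Section IV proves the criteria, Section V contains the counterexamples, and Section VI concludes.

## II. Mathematical Background

### A. Notation and Definitions

We write $\mathbb C_+$ and $\bar{\mathbb C}_+$ for the open and closed right half-planes, $\sigma(\cdot)$ for the spectrum, and $\oplus$ for a block-diagonal sum. Matrix inequalities refer to the Hermitian order.

The set $\mathbf{RH}_\infty$ consists of the proper real-rational matrices without poles in $\bar{\mathbb C}_+$. Each of them is continuous, and hence bounded, on the compact subset $\bar{\mathbb C}_+\cup\{\infty\}$ of the Riemann sphere.

The negative-feedback loop formed by $P$ and $K$ is denoted $[P,K]$, and $L=PK$ is its return ratio. We use the stability notion of [4].

**Definition 1.** The loop $[P,K]$ is *stable* if $(I+L)^{-1}$ is proper, has no poles in $\bar{\mathbb C}_+\setminus\{0\}$, and has at most one pole at the origin, counted with multiplicity.

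### B. A Spectral Lemma

Each test below implies that, at the point $s$ where it is imposed,

$$
\sigma(L(s))\cap(-\infty,-1]=\varnothing . \tag{1}
$$

This is equivalent to the condition used in [4], namely $-1\notin\sigma(\tau L(s))$ for all $\tau\in[0,1]$. The next lemma determines when (1) passes from the positive frequencies to the half-plane.

**Definition 2.** An endpoint $p\in\{0,\infty\}$ is *admissible* for a square matrix $L\in\mathbf{RH}_\infty$ if at least one of the following holds:

- (a) $L(p)$ has no eigenvalue in $(-\infty,-1)$;
- (b) condition (1) holds at all $s\in\mathbb C_+$ in some neighbourhood of $p$.

Alternative (a) involves one constant matrix. It permits the eigenvalue $-1$, as a closed-loop pole at the origin requires.

**Lemma 1.** *Let $L\in\mathbf{RH}_\infty$ be square and satisfy (1) at $s=j\omega$ for every $\omega\in(0,\infty)$. Then (1) holds throughout $\mathbb C_+$ if and only if both endpoints are admissible.*

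*Proof.* See Appendix A. ∎

## III. Grid Model

### A. Buses and Network

We use the linearised model of [4]. The buses are indexed by $i=1,\dots,N_B$. An edge $e$ is either a line between two buses or a load or shunt between a bus and ground.

For a line, set $b_{ie}=1$ at one end and $b_{ie}=-1$ at the other. For a load or shunt, set $b_{ie}=1$ at its bus. All other $b_{ie}$ vanish. Let $\mathcal I_i$ be the set of edges meeting bus $i$, and let $n_e\in\{1,2\}$ be the number of buses meeting edge $e$.

Bus $i$ has impedance $Z_i(s)$ and edge $e$ has admittance $Y_e(s)$. Both are real-rational $2\times2$ matrices, possibly improper. Bus voltages $v_i\in\mathbb C^2$ determine branch voltages $u_e$, and the network admittance $Y_N$ is defined by

$$
u_e=\sum_i b_{ie}v_i,\qquad (Y_Nv)_i=\sum_{e\in\mathcal I_i}b_{ie}Y_eu_e . \tag{2}
$$

The graph is assumed connected in [4], but we do not need this.

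### B. Closed-Loop Grid

Put $Z_B=\oplus_iZ_i$. The *impedance representation* is $[P,K]=[Z_B,Y_N]$. When the rational inverses exist, the *admittance representation* is $[P,K]=[Z_B^{-1},Y_N^{-1}]$. In both cases $P=\oplus_iP_i$ has $2\times2$ blocks.

The assumptions below concern the return ratio $L=PK$ of the chosen representation. The first is [4, Assumption 2], and the second is our correction.

**Assumption 1.** $L\in\mathbf{RH}_\infty$, and $(I+L)^{-1}$ has at most one pole at the origin.

**Assumption 2.** $I+L(\infty)$ is invertible, and both endpoints are admissible for $L$.

**Remark 1.** Assumption 2 asks for nothing beyond what the original proof uses.

- That proof invokes [4, Lemma 3], which assumes well-posedness and hence invertibility of $I+L(\infty)$.
- It asserts (1) on every sufficiently small semicircular indentation at the origin, which gives (b) at $0$.
- It asserts (1) on the outer arc. This gives (a) at $\infty$ if read in the limit, and (b) at $\infty$ if read for all large radii.

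Section V shows that these properties do not follow from the printed hypotheses.

## IV. Stability Framework

In Sections IV-A and IV-B we fix a point $s$ and omit it from the notation. A test is understood to require that the matrices appearing in it are finite at $s$. The multipliers may depend on $s$ in any way; no continuity or uniform bound is assumed.

### A. Decentralised Bus Conditions

The *bus test* holds at $s$ if, for each $\tau\in[0,1]$, there are Hermitian matrices

$$
\Pi^i=\begin{bmatrix}\Pi^i_{11}&(\Pi^i_{12})^*\\ \Pi^i_{12}&\Pi^i_{22}\end{bmatrix},
\qquad
\Pi=\begin{bmatrix}\oplus_i\Pi^i_{11}&\oplus_i(\Pi^i_{12})^*\\ \oplus_i\Pi^i_{12}&\oplus_i\Pi^i_{22}\end{bmatrix},
$$

built from $2\times2$ blocks, such that

$$
\begin{bmatrix}P_i\\ I\end{bmatrix}^*\Pi^i\begin{bmatrix}P_i\\ I\end{bmatrix}>0\quad\text{for all }i,
\qquad
\begin{bmatrix}I\\ -\tau K\end{bmatrix}^*\Pi\begin{bmatrix}I\\ -\tau K\end{bmatrix}\le0 . \tag{3}
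$$

**Lemma 2.** *In either representation, the bus test at $s$ implies (1) at $s$.*

*Proof.* Suppose $Lv=\lambda v$ with $v\ne0$ and $\lambda\le-1$. Take $\tau=-1/\lambda\in(0,1]$ and $z=-\tau Kv$. Then $Pz=v$, so $z\neq0$ and $v_i=P_iz_i$. The two parts of (3) give the contradiction

$$
0<\sum_i\begin{bmatrix}v_i\\ z_i\end{bmatrix}^*\Pi^i\begin{bmatrix}v_i\\ z_i\end{bmatrix}
=\begin{bmatrix}v\\ -\tau Kv\end{bmatrix}^*\Pi\begin{bmatrix}v\\ -\tau Kv\end{bmatrix}\le0 . \qquad ∎
$$

### B. Decentralised Extended-Subsystem Conditions

Here $L=Z_BY_N$. Written entry by entry, the extended subsystem of [4] at bus $i$ is the matrix $E_i$ with blocks

$$
(E_i)_{ef}=b_{ie}b_{if}\,Z_iY_f,\qquad e,f\in\mathcal I_i . \tag{4}
$$

The *extended-subsystem test* holds at $s$ if each edge has $2\times2$ matrices $\pi_{12}^e$ and $\pi_{22}^e=(\pi_{22}^e)^*$ with

$$
0\le n_e\pi_{22}^e\le H_e:=\pi_{12}^e+(\pi_{12}^e)^*, \tag{5}
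$$

such that at every bus

$$
M_i:=\Big(\bigoplus_{e\in\mathcal I_i}\pi_{12}^e\Big)E_i
+E_i^*\Big(\bigoplus_{e\in\mathcal I_i}\pi_{12}^e\Big)^*
+\bigoplus_{e\in\mathcal I_i}\pi_{22}^e>0 . \tag{6}
$$

These are the inequalities of [4, Lemma 13], with the quadratic form multiplied out.

**Lemma 3.** *In the impedance representation, the extended-subsystem test at $s$ implies (1) at $s$.*

*Proof.* See Appendix B. ∎

### C. Combined Stability Criteria

The criteria in [4] impose a test at every $\omega\ge\epsilon$ for all sufficiently small $\epsilon>0$, that is, at every $\omega>0$. The next two statements are therefore [4, Propositions 19 and 20] with Assumption 2 added and connectedness removed.

**Proposition 4.** *Let the impedance representation satisfy Assumptions 1 and 2. Suppose that, for each $\omega\in(0,\infty)$, at least one of the following holds at $s=j\omega$:*

- *the bus test (3);*
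- *the extended-subsystem test (5)–(6);*
- *the spectral condition (1).*

*Then $[Z_B,Y_N]$ is stable.*

*Proof.* By Lemmas 2 and 3, condition (1) holds at every positive frequency. It holds at negative frequencies by conjugation, and on $\mathbb C_+$ by Lemma 1. Thus $\det(I+L)$ has no zero in $\bar{\mathbb C}_+\setminus\{0\}$, and it is non-zero at infinity by Assumption 2. Since $L\in\mathbf{RH}_\infty$, the matrix

$$
(I+L)^{-1}=\frac{\operatorname{adj}(I+L)}{\det(I+L)}
$$

is proper and has no poles in $\bar{\mathbb C}_+\setminus\{0\}$. Assumption 1 gives the required bound at the origin. ∎

**Proposition 5.** *Let the admittance representation exist and satisfy Assumptions 1 and 2. Suppose that, for each $\omega\in(0,\infty)$, the bus test (3) or condition (1) holds for this representation at $s=j\omega$. Then $[Z_B^{-1},Y_N^{-1}]$ is stable.*

*Proof.* Apply the preceding proof to $L=Z_B^{-1}Y_N^{-1}$, omitting Lemma 3. ∎

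Two comments on Assumption 2 are in order.

*1) Strength of the hypothesis.* If $[P,\tau K]$ is stable for every $\tau\in[0,1]$, then $I+L(\infty)$ is invertible and (1) holds throughout $\mathbb C_+$. Assumption 2 then holds through (b). Hence no argument that keeps the loop stable along this homotopy can use a weaker hypothesis. We do not claim that Assumption 2 is necessary for stability at $\tau=1$ alone.

*2) Local verification.* By Lemmas 2 and 3, either local test at an endpoint implies (a) there. In the impedance representation, it also suffices that (5) holds at the endpoint with every $H_e>0$ and every $M_i\ge0$. Indeed, an eigenvalue $\lambda<-1$ would make the sum (8) in Appendix B both non-negative and strictly negative. This non-strict test does not exclude the eigenvalue $-1$.

## V. Case Study

Consider one bus with a unit resistive load. Then $Y_N=I_2$ and $L=E_1=Z_1$. Let $D=\operatorname{diag}(k,\tfrac12)$ with $k>0$.

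*1) Zero frequency.* Take $Z_1(s)=-D/(s+1)$. Then

$$
(I+L)^{-1}=\operatorname{diag}\Big(\frac{s+1}{s+1-k},\ \frac{s+1}{s+1/2}\Big),
$$

so Assumption 1 holds for every $k>0$. Choose $\Pi^1_{12}=\pi^e_{12}=-jI_2$ and set the diagonal multiplier blocks to zero. The network inequality in (3) and the inequalities (5) hold with equality. The bus inequality in (3) and the inequality (6) both reduce to

$$
-jZ_1(j\omega)+jZ_1(j\omega)^*=\frac{2\omega}{1+\omega^2}\,D>0 . \tag{7}
$$

All three tests therefore hold at every $\omega\in(0,\infty)$. Condition (1) also holds at infinity, where $L=0$.

For $k=2$, however, the closed loop has a pole at $s=1$. This contradicts [4, Proposition 19] as printed. Using the same matrix as the bus admittance contradicts [4, Proposition 20].

The faulty step is on the indentation. At $s=\epsilon\in(0,1)$, the eigenvalue $-2/(1+\epsilon)$ differs from $-1$ but still violates (1).

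In this family the correction is exact. The loop is stable precisely when $k\le1$, which is precisely when (a) holds at the origin. This includes $k=1$, where the closed loop has a pole at $s=0$.

*2) Infinite frequency.* Now take $Z_1(s)=-sD/(s+1)$ and replace $-jI_2$ by $jI_2$ in the multipliers. The local inequalities again reduce to $2\omega D/(1+\omega^2)>0$, and Assumption 1 holds. The first diagonal entry of $(I+L)^{-1}$ is

$$
\frac{s+1}{1+(1-k)s}.
$$

This is improper for $k=1$ and has a pole in $\mathbb C_+$ for $k>1$. For $k<1$, Assumption 2 holds and the loop is stable.

Tests at finite frequencies thus do not control the outer arc. If the frequency range in [4] is read as including $\omega=\infty$, this second example is excluded, and only admissibility of the origin has to be added.

## VI. Conclusion

For a stable, proper, rational return ratio with at most one closed-loop pole at the origin, the combined criteria of [4] hold provided $I+L(\infty)$ is invertible and both endpoints are admissible. They fail without an endpoint hypothesis. The proof consists of two eigenvector calculations and an infimum argument. Return ratios with poles on the imaginary axis, such as those of the hybrid model in [15], are not treated here.

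## Appendix

### A. Proof of Lemma 1

We use Rouché's theorem [16]: if $f$ and $g$ are holomorphic near a closed disc and $|g-f|<|f|$ on its boundary, then they have equally many zeros inside it.

If (1) holds throughout $\mathbb C_+$, both endpoints satisfy (b). Conversely, let both endpoints be admissible. Since $L$ is real-rational, (1) holds on all of $j\mathbb R\setminus\{0\}$. Consider the bounded set

$$
\Omega=\{\lambda\in\mathbb R:\ \lambda\in\sigma(L(s))\text{ for some }s\in\mathbb C_+\}.
$$

*Every $\lambda_0\in\Omega$ with $\lambda_0\le-1$ is an interior point of $\Omega$ in $\mathbb R$.* To see this, put $g_\lambda(s)=\det(\lambda I-L(s))$. The rational function $g_{\lambda_0}$ has a zero in $\mathbb C_+$, and this zero is isolated because $g_{\lambda_0}(j)\ne0$. Choose a closed disc in $\mathbb C_+$ centred at it, with no zero of $g_{\lambda_0}$ on the boundary. For $\lambda$ near $\lambda_0$ we have $|g_\lambda-g_{\lambda_0}|<|g_{\lambda_0}|$ on that boundary. Hence $g_\lambda$ has a zero in the disc, and $\lambda\in\Omega$.

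Suppose now that (1) fails somewhere in $\mathbb C_+$, and let $\mu=\inf\Omega$. The preceding paragraph gives $\mu<-1$ and $\mu\notin\Omega$. Choose $s_m\in\mathbb C_+$ and real eigenvalues $\lambda_m\in\sigma(L(s_m))$ with $\lambda_m<-1$ and $\lambda_m\to\mu$. Along a subsequence, $s_m\to p\in\bar{\mathbb C}_+\cup\{\infty\}$, and continuity of the determinant gives $\mu\in\sigma(L(p))$.

The point $p$ is not in $\mathbb C_+$, because $\mu\notin\Omega$. It is not in $j\mathbb R\setminus\{0\}$, because (1) holds there. Hence $p\in\{0,\infty\}$. But the eigenvalue $\mu$ violates (a) at $p$, and the sequence $s_m$ violates (b). This contradicts admissibility. ∎

### B. Proof of Lemma 3

Suppose $Lv=\lambda v$ with $v\ne0$ and $\lambda\le-1$. Define the branch voltages $u_e$ by (2), and let $u^i$ stack those with $e\in\mathcal I_i$. By (2) and (4),

$$
\sum_{f\in\mathcal I_i}b_{if}Z_iY_fu_f=(Lv)_i=\lambda v_i,
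\qquad\text{so}\qquad
(E_iu^i)_e=\lambda b_{ie}v_i .
$$

Since $\lambda v\ne0$, the first identity shows that some $u^i$ is non-zero. Evaluate (6) at $u^i$ and sum over the buses. Each edge $e$ occurs at $n_e$ buses, and $\sum_ib_{ie}v_i=u_e$. Therefore

$$
\begin{aligned}
0<\sum_i(u^i)^*M_iu^i
&=\sum_i\sum_{e\in\mathcal I_i}\Big(2\lambda\operatorname{Re}\big(u_e^*\pi_{12}^e\,b_{ie}v_i\big)+u_e^*\pi_{22}^eu_e\Big)\\
&=\sum_eu_e^*\big(\lambda H_e+n_e\pi_{22}^e\big)u_e\\
&\le(\lambda+1)\sum_eu_e^*H_eu_e\ \le\ 0,
\end{aligned}\tag{8}
$$

where the last line uses (5) and $\lambda\le-1$. This is a contradiction. ∎
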